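# A short proof of the threshold policy for information exchange in integrated product development

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits the two-activity Integrated Product Development (IPD) model of Yassine, Maddah and Nehme (2013). In that model the rework rate is non-negative and non-decreasing in time, the backlog function is non-decreasing and convex, and the quality of upstream information depends on time alone. Their main theorem states that, in each period, the downstream activity should either ignore the information in every state or consider it exactly when the last rework occurred no later than a threshold. We prove this theorem in one paragraph by letting one team copy the decisions of another. Given the Bellman equation of the model, the proof needs no induction, no derivatives and no auxiliary lemma. Their result for zero setup times follows in one more line.

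**Keywords:** Integrated product development, rework, threshold policy, dynamic programming, coupling

## 1. Introduction

When two development activities overlap, the downstream team receives information that is not yet final. Examining it takes time and may lead nowhere, while postponing the examination lets rework accumulate. Yassine *et al.* (2013) described this trade-off by a dynamic program whose state is the period of the most recent rework. For non-decreasing rework rates and a non-decreasing convex backlog function, they showed that the optimal decision is governed by a threshold on that state (their Theorem 3).

Their proof studies the shape of the value function. One backward induction bounds its derivative (their Lemma A1). A second addresses concavity and monotonicity and carries the bound over to the model with setup times (their Theorem 2). A two-case analysis of how two curves cross then gives the threshold.

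In this article, we replace these steps by one observation: *along a given sequence of decisions, the starting state affects only the first rework.* A team with a smaller backlog can therefore copy a team with a larger one, and their total times will differ in a single term. That term, the price of the extra backlog, only grows with delay. Hence, if it pays to consider the information with a small backlog, it also pays with a large one.

Section 2 discusses earlier work. Section 3 presents the model without setup times, and Section 4 adds them and states the threshold theorem. Section 5 gives two examples, and Section 6 concludes. The complete proofs are in Appendix A.

## 2. Literature review

Ha and Porteus (1995) studied the timing of design reviews, and Loch and Terwiesch (1998) studied overlap and communication jointly. Yassine *et al.* (2008) obtained threshold rules for deciding when to incorporate newly available information. Yassine *et al.* (2013) added the risk that examined information is too poor to act on. The model and both theorems below are theirs, and their proof is the only earlier one known to us. Our inequality (A1) is a finite-difference counterpart of their derivative bound. Our contribution is the direct way of reaching it.

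Thresholds in the time since the last reset also occur in other fields. Hsu (2018) derived one for information updates from the monotonicity of the value function, and Avrachenkov *et al.* (2026) obtained one for partially observed systems with restarts. Those models charge a running cost. Here the cost is paid as a time-dependent lump sum at the reset, so acting and waiting both become more expensive with the backlog, and the two increases must be compared.

The ingredients of our comparison are classical. Coupling two controlled systems is a standard alternative to the inductive method presented by Koole (2006). Liu *et al.* (1995) surveyed its use for queues, and Assing *et al.* (2014) applied it to optimal stopping. The property of the rework cost that we use is the increasing-differences, or Monge, condition. Topkis (1978) related this condition to monotone decisions, and Aggarwal and Park (1993) exploited it in lot sizing. No theorem from these works is needed below.

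## 3. The two-activity model without setup times

There are $n$ periods. The state at the start of period $i$ is the last period $r\in\{0,\dots,i-1\}$ in which rework was done, with $r=0$ if there has been none. The information released in period $i$ is unusable with probability $p_i\in[0,1]$, independently of other periods and of the team's actions.

The downstream team either ignores the information or considers it. If the team considers it and finds it usable, it spends $\alpha_i\gamma(i-r)$ on rework and the state becomes $i$. Otherwise no rework is done and the state stays at $r$. In period $n$ the information must be considered and $p_n=0$, so rework is certain. Throughout, we make the following assumption of the original model.

**Assumption 1.** The rework rates satisfy $0\le\alpha_1\le\dots\le\alpha_n$. The backlog function $\gamma$ is non-decreasing and convex, with $\gamma(0)=0$.

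The team minimizes its expected total time. An action is called *optimal* if it attains this minimum, so both actions are optimal in a tie.

**Theorem 1** (Yassine *et al.*, 2013, Theorem 1). *Under Assumption 1 and with no setup times, considering the information is optimal in every period and every state.*

**Proof.** See Appendix A.

## 4. The two-activity model with setup times

Now let each examination of the information take a setup time $f\ge0$, and let each rework take a further setup time $\beta\ge0$. Section 3 is the case $f=\beta=0$. Let $R_i(r)$ be the minimum, over all policies, of the expected time spent in periods $i,\dots,n$ starting from state $r$. Then $R_n(r)=\alpha_n\gamma(n-r)+\beta+f$, and for $i<n$ the Bellman equation is

$$
R_i(r)=\min\Big\{R_{i+1}(r),\ (1-p_i)\big[\alpha_i\gamma(i-r)+\beta+R_{i+1}(i)\big]+p_iR_{i+1}(r)+f\Big\}. \tag{1}
$$

The first entry corresponds to ignoring the information and the second to considering it. Their difference is the *gain from considering*,

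$$
G_i(r)=(1-p_i)\big[R_{i+1}(r)-\alpha_i\gamma(i-r)-\beta-R_{i+1}(i)\big]-f. \tag{2}
$$

Thus considering is optimal if and only if $G_i(r)\ge0$. We also use Equation (2) to define $G_i(i)$.

**Theorem 2** (Yassine *et al.*, 2013, Theorem 3). *Under Assumption 1, for each $i<n$ the gain $G_i$ is non-increasing on $\{0,\dots,i\}$. Consequently:*

*(i) if $G_i(0)<0$, then considering the information in period $i$ is optimal in no state;*

*(ii) otherwise, there is a threshold $r_i^*\in\{0,\dots,i-1\}$ such that considering the information in period $i$ is optimal if and only if $r\le r_i^*$.*

**Proof.** See Appendix A.

When $p_i<1$, the condition in part (i) reads

$$
R_{i+1}(0)<\alpha_i\gamma(i)+\beta+R_{i+1}(i)+\frac{f}{1-p_i},
$$

which is the dominance condition of Yassine *et al.* (2013). Theorem 2 is therefore their result at full strength. It also covers $p_i=1$, and it requires neither that $\gamma$ be differentiable nor that $p_i$ be monotone.

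Two remarks complete the comparison. First, the proof shows that $G_i$ is strictly decreasing when $p_i<1$, $\alpha_{i+1}>\alpha_i$ and $\gamma$ is strictly increasing. In that case at most one state is a tie.

Second, the original Theorem 2 also asserts that $R_i$ is concave in $r$. This does not hold for every convex $\gamma$: if $\gamma(x)=x^2$ and $\alpha_n>0$, then $R_n$ is strictly convex. The threshold theorem does not depend on that assertion.

## 5. Numerical illustration

The example of Yassine *et al.* (2013) has $n=10$, $\alpha_i=i/10$, $p_i=1-i/10$, $\gamma(x)=x$, $\beta=0.2$ and $f=0.1$, with time measured in weeks. Table 1 shows where the gain changes sign. The thresholds agree with those they report.

**Table 1.** Thresholds and gains (gains in tenths of a week, rounded)

| Period $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $G_i(0)$ | −0.84 | −0.26 | 0.48 | 1.39 | 2.34 | 3.15 | 4.42 | 5.96 | 5.30 |
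| $r_i^*$ | none | none | 0 | 1 | 3 | 3 | 5 | 6 | 5 |
| $G_i(r_i^*)$ | | | 0.48 | 0.68 | 0.02 | 0.69 | 0.15 | 0.60 | 0.80 |
| $G_i(r_i^*+1)$ | | | −0.14 | −0.03 | −0.82 | −0.13 | −0.72 | −1.00 | −0.10 |

Convexity cannot simply be dropped from Assumption 1. Take $n=3$, $\alpha_1=\alpha_2=\alpha_3=1$, $p_2=0$ and $\beta=f=1/2$, and let $\gamma$ take the values $0,1,4,4$ at $0,1,2,3$. Then

$$
G_2(r)=\gamma(3-r)-\gamma(2-r)-2,
$$

so $G_2(0)=-2$ and $G_2(1)=1$. The team should consider the information in state 1 but not in state 0, and the conclusion of Theorem 2 fails.

## 6. Summary and conclusions

Under Assumption 1, the threshold policy of the two-activity model follows from comparing two teams whose total times differ in a single rework. The setup times and all later rework cancel in this comparison, which is why the shape of the value function need not be studied. The same comparison gives the result without setup times. We make no claim about the three-activity model of Yassine *et al.* (2013), in which the decisions of two teams interact.

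## Appendix A: Proofs

**Proof of Theorem 2.** Fix $0\le r<s\le i$. Let two teams enter period $i+1$ in states $r$ and $s$ and receive the same information. The first follows an optimal policy. The second copies it, by treating its own state as $r$ until its first rework. The teams then pay the same setup times and do rework in the same periods. Let $T$ be the first of these periods, so that $i<T\le n$. After period $T$ their states coincide, so their total times differ only in the rework done at $T$. The first team's expected time is $R_{i+1}(r)$ and the second's is at least $R_{i+1}(s)$. Hence

$$
R_{i+1}(r)-R_{i+1}(s)\ \ge\ \mathbb E\Big[\alpha_T\big(\gamma(T-r)-\gamma(T-s)\big)\Big]\ \ge\ \alpha_i\big(\gamma(i-r)-\gamma(i-s)\big). \tag{A1}
$$

The last step holds because $T>i$ and, by Assumption 1, both $\alpha_t$ and $\gamma(t-r)-\gamma(t-s)$ are non-negative and non-decreasing in $t\ge i$. Inequality (A1) and Equation (2) give $G_i(r)\ge G_i(s)$. The states in which $G_i\ge0$ therefore form an initial segment of $\{0,\dots,i-1\}$. This segment is empty in case (i), and in case (ii) its last element is $r_i^*$. ∎

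**Proof of Theorem 1.** If $f=\beta=0$, then for $r<i<n$ Theorem 2 and Equation (2) give $G_i(r)\ge G_i(i)=0$. ∎
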